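# WHY TALL LEAST SQUARES PROBLEMS NEED FEWER THAN $n^2$ PRODUCTS WITHOUT THE TRANSPOSE, EVEN IN LINEAR STORAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broyden's method solves an $m\times n$ linear least squares problem in at most $2n$ steps, provided that its matrices already have the null space of $A^T$. We ask what exact termination costs when only products $Ax$ are available and only $O(sm)$ numbers can be stored, $1\le s\le n$. The standard procedures take on the order of $n^2/s$ products. For $m>n$ we prove that no method that handles $m$-vectors only through linear combinations and inner products can do better. We then show that other methods can. For each $\varepsilon>0$ there is a constant $C$ such that, if $m\ge n^C$, a deterministic algorithm finds $A^TA$ and the minimum norm solution of every problem with $O(n(n/s)^{1/2+\varepsilon})$ products. In linear storage the count thus falls from $n^2$ to $n^{3/2+\varepsilon}$, at the price of more arithmetic. With a random start, $o(n^2)$ products and linear storage suffice whenever $n$ and $m/n$ tend to infinity.

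**Key words.** Broyden's method, least squares, transpose-free methods, limited memory, finite termination.

**AMS subject classifications.** 65F20, 65F10, 68Q25

## 1. Introduction.

Broyden's iteration [2] seeks a zero of $g$ by the steps $x_{k+1}=x_k-H_kg(x_k)$, correcting $H_k$ by a matrix of rank one after each evaluation of $g$. Gay [4] found that it terminates on nonsingular linear systems, and Gerber and Luk [5] extended this to

$$g(x)=Ax-b,\qquad A\in\mathcal R^{m\times n},\quad m\ge n .$$

O'Leary [14] explained both results by exhibiting a growing set of vectors to which the residuals are orthogonal. Writing $\mathbf N$ for null space and $\mathbf R$ for range, we can state the least squares result as follows.

THEOREM 1.1. *(Gerber and Luk; O'Leary) Suppose that $A$ has rank $p$, that $\mathbf N(H_k)=\mathbf N(A^T)$ throughout, and that the nondegeneracy assumptions of* [14, §3] *hold. Then Broyden's iteration reaches a least squares solution within $2p$ steps.*

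The hypothesis on the null space hides a cost. It is easily met by starting from $H_0=A^T$. But secant methods are meant for problems in which only $g$ can be evaluated, and then all we have are the *products* $Ax=g(x)-g(0)$. Halikias, Hochstenbach, and Townsend [6] discuss the many settings in which the transpose is unavailable. Dereziński, Epperly, and Meyer [3] show that $n$ products are then needed even for square systems.

If $A$ can be stored, then $n$ products also suffice. Suppose instead that there is room for only about $s$ vectors of length $m$. We can form $A^TA$ by holding $s$ columns while the others are regenerated, or by collecting $sm/n$ rows in each sweep through the columns. Either way takes on the order of $n^2/s$ products. Conjugate gradients on the normal equations may take $n^2$, since each multiplication by $A^T$ must be simulated by $n$ products. Random descent [11] and randomized preconditioning [16] give good approximations, but we know of no earlier bound below $n^2/s$ for termination.

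In §2 we show why. The order $n^2/s$ is optimal in a class of methods that contains limited memory Broyden methods, Krylov methods, and their combinations with random sketches.

Our main result is that this bound can nevertheless be broken: for sufficiently tall matrices, the $n/s$ sweeps through the columns can be replaced by roughly $\sqrt{n/s}$ sweeps' worth of products. Two columns need not be in storage together for their inner product to be found. The algorithm stores sums of many columns, with the entries of each column permuted and changed in sign so that all unwanted terms later cancel. The basic identity is given in §3, a recursive form in §4, and the application to least squares in §5.

The signed permutations are the classical anticommuting matrices of Hurwitz [9] and Radon [15], which we construct as Jordan and Wigner [10] did. Hrubeš [8] used products of such matrices to break a different quadratic bound, for sums of squares. The recursive use of a small identity goes back to Strassen [17], and our stopping rule resembles the rebalancing used for Kronecker powers by Alman, Guan, and Padaki [1]. That sums of pieces of long records can be more useful than the pieces themselves is a theme of coded caching [12].

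## 2. The Cost of Termination for Vector Methods.

Let $m>n$. A *vector method with $s$ registers* has the vector $b$ and $s$ further vectors of length $m$, initially zero. It may also have a matrix $H$ with $m$ columns and at most $m-n-1$ rows, chosen independently of $A$ and $b$. It may do the following:

1. Load a product $Ax$ into a register.
2. Overwrite a register by a linear combination of the registers, $b$, and the rows of $H$.
3. Form the inner product of any two of these vectors.

Only the first operation is counted. The vectors $x$, the coefficients, and the final answer may be any Borel functions of the inner products and of random numbers. There is no limit on the storage of scalars, $n$-vectors, or $n\times n$ matrices.

The matrix $H$ can be a starting matrix or a random sketch. With $H=H_0$, the definition covers every Broyden method whose update directions in $\mathcal R^m$ are combinations of stored residuals and rows of $H_0$.

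We need some notation. Let $M=[A,\,-b]$ and $W=M^TM$, and let $\mathcal V=\mathcal R^n\times\{0\}\subset\mathcal R^{n+1}$. Give the symmetric matrices the trace inner product, and put $z\odot v=(zv^T+vz^T)/2$. If $W$ is positive definite, the least squares solution is the rational function $x(W)$ determined by

$$\langle z\odot v,\,W\rangle=0\quad\text{for all }v\in\mathcal V,\qquad z=(x(W),1). \tag{2.1}$$

The next lemma says that determining a large part of $x$, while leaving another large part free, takes many linear measurements of $W$.

LEMMA 2.1. *Let $\mathcal L$ be a space of symmetric matrices, and let $\mathcal F\neq\emptyset$ be the set of positive definite matrices in a translate of $\mathcal L^\perp$. Let $\rho$ be the largest rank of the derivative of the restriction of $x$ to $\mathcal F$. Then $\mathcal L$ contains at least $(\rho+1)(n-3\rho/2)$ linearly independent matrices whose last diagonal entry is zero.*

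*Proof.* Differentiating (2.1) in a direction $\Delta\in\mathcal L^\perp$ gives

$$v^TW(dx,0)=-\langle z\odot v,\Delta\rangle,\qquad v\in\mathcal V .$$

The leading $n\times n$ block of $W$ is nonsingular. The rank of the derivative is therefore $n-\dim\mathcal V_z$, where

$$\mathcal V_z=\{v\in\mathcal V:\ z\odot v\in\mathcal L\}.$$

The rank equals $\rho$ on a relatively open subset of $\mathcal F$, whose image lies in no affine subspace of dimension less than $\rho$. Hence there are linearly independent vectors $z_0,\dots,z_\rho$ with $\dim\mathcal V_{z_j}=n-\rho$.

Let $\pi_j$ be the orthogonal projector whose null space is spanned by $z_0,\dots,z_{j-1}$. The map $Y\mapsto\pi_jY\pi_j$ annihilates $z_i\odot\mathcal V_{z_i}$ for $i<j$. It takes $z_j\odot\mathcal V_{z_j}$ onto $(\pi_jz_j)\odot(\pi_j\mathcal V_{z_j})$, which has dimension at least $n-\rho-j$ because $\pi_jz_j\ne0$. So the sum of the spaces $z_j\odot\mathcal V_{z_j}$ has dimension at least

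$$\sum_{j=0}^{\rho}(n-\rho-j)=(\rho+1)(n-3\rho/2).$$

This sum lies in $\mathcal L$, and its matrices have last diagonal entry zero. $\square$

A method that terminates must pass through such an intermediate stage.

THEOREM 2.2. *If a vector method with $s$ registers uses at most $T$ products, where*

$$T<\frac{n(n+1)}{6(s+1)},$$

*then for almost every $(A,b)$ the probability that it returns the least squares solution is zero.*

*Proof.* By Fubini's theorem we may fix $H$ and the random numbers, and let $M$ have independent standard normal entries. Let $\Pi$ be the orthogonal projector onto $\mathbf R(H^T)$. Reveal $\Pi M$ to the method and condition on it. The matrix $M^T(I-\Pi)M$ is Wishart with at least $n+1$ degrees of freedom. Thus $W$ is positive definite and has a density.

Every register holds $M\zeta+H^Tw$ with $\zeta$ and $w$ known. Each inner product is therefore a known number plus a known linear functional of $W$. Reveal $b^Tb$ at the start. After each product, reveal the $s+1$ inner products of the new vector with $b$ and the registers. By bilinearity these numbers determine every inner product that the method can request.

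The answer thus depends only on numbers $\langle Y_t,W\rangle$, $t=0,\dots,N$, where $N=(s+1)T$, $Y_0=e_{n+1}e_{n+1}^T$, and each $Y_t$ is determined by the earlier numbers. Let $\mathcal L_t$ be the span of $Y_0,\dots,Y_t$, and let $\mathcal F_t$ be the set of positive definite matrices consistent with the first $t+1$ numbers. By induction and Fubini's theorem, $W$ has a density on $\mathcal F_t$ conditional on those numbers.

Let $\rho_t$ be the rank at $W$ of the derivative of $x$ along $\mathcal L_t^\perp$. Since $x$ is rational, $\rho_t$ is almost surely the largest such rank on $\mathcal F_t$. We have $\rho_0=n$, and each step lowers $\rho_t$ by at most one. If $\rho_t=\lfloor n/3\rfloor$ for some $t\le N$, then Lemma 2.1 gives

$$t\ \ge\ \dim\mathcal L_t-1\ \ge\ \frac{n+1}{3}\cdot\frac n2\ >\ N,$$

a contradiction. Hence $\rho_N>0$. So $x$ is a nonconstant rational function on $\mathcal F_N$, and it equals the method's answer with conditional probability zero. $\square$

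## 3. The Recovery of Inner Products from Mixed Vectors.

We now allow one more operation: multiplying a long vector by a signed permutation matrix.

LEMMA 3.1. *(Hurwitz; Radon) Let $k\ge2$ and $D=2^{\lceil k^2/2\rceil+1}$. There are symmetric signed permutation matrices $E_{ij}\in\mathcal R^{D\times D}$, $1\le i,j\le k$, such that*

$$E_{ij}E_{pq}+E_{pq}E_{ij}=2\delta_{ip}\delta_{jq}I. \tag{3.1}$$

*Proof.* The Hermitian matrices

$$\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \sigma_2=\begin{pmatrix}0&-\mathrm i\\ \mathrm i&0\end{pmatrix},\qquad \sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$$

have square $I$ and anticommute. With $a=\lceil k^2/2\rceil$, form the $2a$ matrices

$$\sigma_3^{\otimes(l-1)}\otimes\sigma_e\otimes I_2^{\otimes(a-l)},\qquad 1\le l\le a,\quad e=1,2.$$

They are Hermitian and have square $I$. Any two of them anticommute in one factor and commute in the others, so they anticommute. Each has one nonzero entry in every row and column, equal to $\pm1$ or $\pm\mathrm i$. Keep $k^2$ of them, and replace each entry $\xi+\mathrm i\eta$ by the real block $\begin{pmatrix}\xi&-\eta\\ \eta&\xi\end{pmatrix}$. $\square$

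These matrices need no storage, since their action on a coordinate can be read from the binary digits of its index.

Take any vectors $u_1,\dots,u_k,v_1,\dots,v_k\in\mathcal R^D$. Multiplying (3.1) by $u_i^T$ and $v_j$ and summing over $i$ and $j$, we obtain

$$2u_p^Tv_q=\sum_{j}\Big(\sum_iE_{ij}u_i\Big)^TE_{pq}\,v_j+\sum_iu_i^T\,E_{pq}\Big(\sum_jE_{ij}v_j\Big). \tag{3.2}$$

The *mixed vectors* in parentheses do not depend on $p$ or $q$. So $2k$ pairs of vectors, examined one pair at a time, yield all $k^2$ inner products.

A mixed vector takes $k$ columns to build, but it can be reused. Suppose that $n=k^2$ and $m=D$, and divide the columns of $A$ into $k$ groups of $k$. We apply (3.2) to every pair of groups. For the first sum there are $k^2$ mixed vectors, one for each group and each $j$. Each is built with $k$ products and then paired with the $j$th column of every group, for $k$ more. The second sum is treated in the same way. Thus $A^TA$ is obtained from $4k^3=4n^{3/2}$ products, with three long vectors in storage.

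The defect of this algorithm is that $m$ is exponential in $n$.

## 4. The Recursive Use of the Identity.

To make $m$ polynomial, we fix $k$ and apply (3.2) repeatedly. Each application splits the work into two parts. In one part the left vectors become $k$ times more expensive, and in the other the right vectors do. We stop as soon as either side has been mixed $h$ times.

Fix integers $k\ge2$, $h\ge1$, and $s\ge1$, and put

$$\beta=k^{2h},\qquad r=s\beta .$$

We want $U^TV$, where $U,V\in\mathcal R^{m\times r}$ can be *fetched* one column at a time. Assume that $m\ge D^{2h-1}$. Pad the columns with zeros to a length $m'<2m$ that is divisible by $D^{2h-1}$, and define

$$E^{(l)}_{ij}=I_{D^{l-1}}\otimes E_{ij}\otimes I_{m'/D^l},\qquad 1\le l\le 2h-1 .$$

These are symmetric signed permutations. Those with the same $l$ satisfy (3.1), and those with different $l$ commute.

Label the columns $u_{\mathbf p}$ of $U$ and $v_{\mathbf p}$ of $V$ by strings $\mathbf p$ consisting of $2h$ digits from $\{1,\dots,k\}$ followed by one digit from $\{1,\dots,s\}$. Given $t<2h$, we write $\mathbf p=(\mathbf p',\mathbf p'')$, where the *head* $\mathbf p'$ is the first $t$ digits. The *tail* $\mathbf p''$ takes $sk^{2h-t}$ values. For two heads put

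$$E_{\mathbf p'\mathbf q'}=\prod_{l=1}^tE^{(l)}_{p_lq_l}.$$

A *route* is a string $w$ of letters L and R in which the last letter occurs exactly $h$ times and the other letter fewer than $h$ times. Let $t=t(w)$ be its length, and let $L$ and $R$ be the sets of positions of the two letters. The routes are the leaves of a binary tree of depth $2h-1$ in which every internal node has two children. Hence there are at most $2^{2h-1}$ routes, and $\sum_w2^{-t(w)}=1$.

For a route $w$ and a string $\mathbf c\in\{1,\dots,k\}^t$, define

$$\tilde u(w,\mathbf c,\mathbf p'')=\sum_{\mathbf i':\ i_l=c_l\text{ for }l\in R}\ \Big(\prod_{l\in L}E^{(l)}_{i_lc_l}\Big)\,u_{(\mathbf i',\mathbf p'')},$$

$$\tilde v(w,\mathbf c,\mathbf q'')=\sum_{\mathbf j':\ j_l=c_l\text{ for }l\in L}\ \Big(\prod_{l\in R}E^{(l)}_{c_lj_l}\Big)\,v_{(\mathbf j',\mathbf q'')} .$$

The first sum has $k^{|L|}$ terms and the second has $k^{|R|}$.

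LEMMA 4.1. *For all labels $\mathbf p$ and $\mathbf q$,*

$$u_{\mathbf p}^Tv_{\mathbf q}=\sum_{w}2^{-t}\sum_{\mathbf c}\tilde u(w,\mathbf c,\mathbf p'')^T\,E_{\mathbf p'\mathbf q'}\,\tilde v(w,\mathbf c,\mathbf q''), \tag{4.1}$$

*where $w$ ranges over the routes and the labels are split after $t=t(w)$ digits.*

*Proof.* Fix four labels $\mathbf i,\mathbf j,\mathbf p,\mathbf q$. For any string $w$ of letters of length $t\le2h-1$, let

$$T_w=2^{-t}\,\delta_{\mathbf i''\mathbf p''}\,\delta_{\mathbf j''\mathbf q''}\prod_{l\in L}\big(E^{(l)}_{i_lj_l}E^{(l)}_{p_lq_l}\big)\prod_{l\in R}\big(E^{(l)}_{p_lq_l}E^{(l)}_{i_lj_l}\big).$$

If $t\le 2h-2$, then (3.1) at level $t+1$ gives $T_{w\mathrm L}+T_{w\mathrm R}=T_w$. The sum of $T_w$ over the leaves of the tree therefore equals its value at the root, which is $\delta_{\mathbf i\mathbf p}\delta_{\mathbf j\mathbf q}I$.

Multiply this identity by $u_{\mathbf i}^T$ and $v_{\mathbf j}$, and sum over $\mathbf i$ and $\mathbf j$. Since different levels commute,

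$$u_{\mathbf p}^Tv_{\mathbf q}=\sum_w2^{-t}\sum_{\mathbf i',\mathbf j'}u_{(\mathbf i',\mathbf p'')}^T\Big(\prod_{l\in L}E^{(l)}_{i_lj_l}\Big)E_{\mathbf p'\mathbf q'}\Big(\prod_{l\in R}E^{(l)}_{i_lj_l}\Big)v_{(\mathbf j',\mathbf q'')}. \tag{4.2}$$

Put $c_l=j_l$ for $l\in L$ and $c_l=i_l$ for $l\in R$. For fixed $\mathbf c$, the remaining indices $i_l$, $l\in L$, occur only to the left of $E_{\mathbf p'\mathbf q'}$. The remaining indices $j_l$, $l\in R$, occur only to its right. Products of commuting symmetric matrices are symmetric, so summing over these indices gives (4.1). $\square$

The stopping rule makes every route cost the same.

THEOREM 4.2. *If $m\ge D^{2h-1}$, then $U^TV$ can be computed with at most*

$$4^hk^hr=r\,\beta^{\,1/2+1/\log_2k}$$

*fetches. Apart from loop counters and a few scalars, the storage is $s+2$ vectors of length less than $2m$ and the $r^2$ entries of the result.*

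*Proof.* We accumulate (4.1) one route at a time. Suppose that $w$ ends in L, so that $|L|=h$ and $|R|=t-h$. Divide the tails $\mathbf p''$ into $k^{2h-t}$ groups of $s$. For each $\mathbf c$ and each group, perform the following round.

1. Build and store the $s$ vectors $\tilde u(w,\mathbf c,\mathbf p'')$ of the group.
2. For each tail $\mathbf q''$ in turn, build $\tilde v(w,\mathbf c,\mathbf q'')$. For every stored $\tilde u$ and all heads $\mathbf p',\mathbf q'$, add $2^{-t}\tilde u^TE_{\mathbf p'\mathbf q'}\tilde v$ to entry $(\mathbf p,\mathbf q)$ of the result. Then discard $\tilde v$.

The long vectors in use are the $s$ vectors $\tilde u$, one vector $\tilde v$, and the column just fetched.

Step 1 takes $sk^h$ fetches, and Step 2 takes $sk^{2h-t}\cdot k^{t-h}=sk^h$. There are $k^t\cdot k^{2h-t}=\beta$ rounds, so the route takes $2k^hr$ fetches. If $w$ ends in R, we exchange the roles of $\tilde u$ and $\tilde v$ and obtain the same count. Multiplying by the bound $2^{2h-1}$ on the number of routes completes the proof. $\square$

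The saving does not come from packing several numbers into the digits of one. Indeed, the computation tolerates both rounding and inexact fetches.

LEMMA 4.3. *Let the columns of $U$ and $V$ have Euclidean norm at most $\mu$, and let each fetch have an error of norm at most $\eta\mu$, possibly different each time. In binary floating point arithmetic with unit roundoff $\mathsf u$, and without overflow or underflow, each entry computed in Theorem 4.2 has error at most*

$$\big((1+\eta)^2(1+\mathsf u)^N-1\big)\beta^2\mu^2,\qquad N=2m+2k^h+4^h\beta .$$

*Proof.* Each route contributes to (4.2) a total of $k^{2t}\le\beta^2$ terms $2^{-t}u^TPv$, where $P$ is a signed permutation. Since $\sum_w2^{-t}=1$, the errors in the fetches change the sum by at most $((1+\eta)^2-1)\beta^2\mu^2$.

Expand the perturbed sum into products of vector entries. By the Cauchy–Schwarz inequality, their absolute values total at most $(1+\eta)^2\beta^2\mu^2$. Each of them passes through at most $2k^h$ roundings in the mixed vectors, $2m$ in an inner product, and $4^h\beta$ in the accumulation. In the standard model [7], its relative error is thus at most $(1+\mathsf u)^N-1$. Adding the two contributions gives the bound. $\square$

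## 5. Least Squares Problems of Any Height and Rank.

Let $G=A^TA$ and $c=A^Tb$, so that the minimum norm solution is $G^+c$. The vector $c$ costs $n$ products.

Suppose that $r\le n$, and let $X\in\mathcal R^{n\times r}$ be stored. To form $GX$, apply Theorem 4.2 with $V=AX$, letting $U$ run through $\lceil n/r\rceil$ groups of columns of $A$, the last one padded with zeros. Each fetch is at most one product, so $GX$ costs at most

$$2n\,\beta^{\,1/2+1/\log_2k} \tag{5.1}$$

products. This bound also holds for $h=0$, that is, for $\beta=1$ and $r=s$: we then store $AX$ and fetch each column of $A$ once.

If there is room for $G$, we can form it in this way. Otherwise we use the block conjugate gradient method of O'Leary [13]. The effect of a generic starting block is well understood (compare [18]). We include a proof that covers singular matrices and multiple eigenvalues.

LEMMA 5.1. *Let $G\in\mathcal R^{n\times n}$ be symmetric positive semidefinite, let $c\in\mathbf R(G)$, and let $1\le r\le n$. With probability one, $G^+c$ can be computed with $O(nr)$ stored numbers and at most $2\lceil n/r\rceil+1$ multiplications of $G$ by $n\times r$ matrices.*

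*Proof.* Let $X=G\Omega$, where $\Omega\in\mathcal R^{n\times r}$ is Gaussian. Let $\mathcal K_j\subset\mathbf R(G)$ be spanned by the columns of $G^i[c,X]$, $0\le i<j$, and put $J=\lceil n/r\rceil$. We first show that $\mathcal K_J$ is almost surely invariant under $G$.

Let the distinct positive eigenvalues have multiplicities $\mu_1,\mu_2,\dots$. The smallest invariant subspace $\mathcal X$ containing the columns of $X$ has dimension at most $\nu=\sum_i\min(\mu_i,r)$.

List $\min(\mu_i,r)$ independent eigenvectors for each eigenvalue in succession, and deal them cyclically into $r$ groups. Each group has at most $J$ vectors, with distinct eigenvalues. If the columns of $X$ are the sums of the groups, then $[X,GX,\dots,G^{J-1}X]$ has rank $\nu$, because Vandermonde matrices are nonsingular. Some minor of order $\nu$ is therefore a nonzero polynomial in $\Omega$, and the rank is $\nu$ almost surely.

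In that event $\mathcal X\subset\mathcal K_J$, and $\mathcal X$ contains the eigenspace of every positive eigenvalue with $\mu_i\le r$. There are at most $J$ other positive eigenvalues. If $\phi$ is the monic polynomial having them as its roots, then $\phi(G)c\in\mathcal X$. It follows that $\mathcal K_J$ is invariant. Since $G$ is nonsingular on $\mathcal K_J$, this space contains $G^+c$.

Now use the inner product $y^TGz$ on $\mathbf R(G)$. Let the columns of $P_j$ be a basis for the orthogonal complement of $\mathcal K_j$ in $\mathcal K_{j+1}$. The columns of $GP_j$ are orthogonal to $\mathcal K_{j-1}$, because $G\mathcal K_{j-1}\subset\mathcal K_j$. So $P_{j+1}$ is obtained by orthogonalizing $GP_j$ against $P_j$ and $P_{j-1}$ and dropping dependent columns. This requires only $P_j$, $P_{j-1}$, and their products with $G$. Each block has at most $r+1$ columns and so takes at most two multiplications. The solution is accumulated as

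$$G^+c=\sum_{j<J}P_j(P_j^TGP_j)^{-1}P_j^Tc. \qquad\square$$

Combining these results gives our main theorem.

THEOREM 5.2. *For every $\varepsilon\in(0,1/2)$ there is a constant $C\ge2$ with the following property. Let $m\ge n\ge s\ge1$, and put*

$$B=\min\{\,n/s,\ m/n,\ m^{1/C}\,\}.$$

*For every $A\in\mathcal R^{m\times n}$ and $b\in\mathcal R^m$, the minimum norm least squares solution can be computed in exact arithmetic with $O(sm)$ stored numbers, no products with $A^T$, and*

$$O\!\left(\frac{n^2}{s\,B^{1/2-\varepsilon}}\right)$$

*products with $A$. The implied constants depend only on $\varepsilon$. If $n^2\le sm$, the algorithm is deterministic, requests only columns of $A$, and also returns $A^TA$. Otherwise it uses a random start and succeeds with probability one.*

*In particular, if $m\ge n^C$, the algorithm is deterministic and uses $O(n(n/s)^{1/2+\varepsilon})$ products.*

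*Proof.* Choose $k$ with $1/\log_2k\le\varepsilon$, and let $C=\log D/\log k$. Then $C\ge2$ because $D\ge k^2$. Let $h\ge0$ be the largest integer with $\beta=k^{2h}\le B$, and put $r=s\beta$. We have

$$\beta>B/k^2,\qquad r\le n,\qquad nr\le sm,\qquad D^{2h}=\beta^C\le m .$$

Thus (5.1) applies, and each multiplication of $G$ by an $n\times r$ matrix uses $O(sm)$ storage.

If $n^2\le sm$, form $G$ by multiplying it by $\lceil n/r\rceil$ blocks of columns of the identity, and compute $G^+c$ in $O(n^2)$ storage. Otherwise apply Lemma 5.1. In both cases the number of products is

$$n+O\!\left(\frac nr\cdot n\beta^{1/2+\varepsilon}\right)=O\!\left(\frac{n^2}{s\,\beta^{1/2-\varepsilon}}\right)=O\!\left(\frac{n^2}{s\,B^{1/2-\varepsilon}}\right).$$

Finally, if $m\ge n^C$, then $B=n/s$ and $n^2\le m$. $\square$

By Theorem 2.2, a vector method with $O(s)$ registers needs $\Omega(n^2/s)$ products on almost every problem with $m>n$. The new algorithm therefore improves on every such method by a factor of order at least $B^{1/2-\varepsilon}$. In linear storage ($s=1$), its count is

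- $o(n^2)$ whenever $n$ and $m/n$ tend to infinity;
- $O(n^{2-\delta})$, for some $\delta=\delta(\gamma)>0$, whenever $m\ge n^{1+\gamma}$ with $\gamma>0$ fixed;
- $O(n^{3/2+\varepsilon})$ whenever $m\ge n^C$.

## 6. Concluding Notes.

When $A^TA$ is formed, the algorithm cannot break down, and its sequence of requests does not depend on the data. It also yields the rank of $A$, and each further right-hand side costs $n$ products. Since only columns are requested, the same count applies to a Gauss–Newton step computed from directional derivatives alone. Theorem 4.2 holds over any field whose characteristic is not 2.

The result concerns the number of products, and we do not offer it as a practical algorithm. Theorem 4.2 forms up to $4^h\beta r^2$ inner products instead of $r^2$. The constant $C$ is also large: $k=8$ gives $O(n^{11/6})$ products for $m\ge n^{11}$. If moderate accuracy for a single right-hand side is enough, and an $n\times n$ matrix can be stored, randomized preconditioning [16] with a simulated transpose is cheaper.

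Two questions remain open. We obtain no improvement in order when $m=O(n)$. For very tall matrices, we do not know whether the exponent $3/2$ is optimal, or whether some algorithm in linear storage approaches the linear count of Theorem 1.1.
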